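# Nash equilibrium seeking in nonsmooth two-network zero-sum games with polynomially many best responses to pure strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Nash equilibrium seeking for two-network zero-sum games whose cost function is unknown and whose cost values are never observed. The only available information is the best response of each network to a pure strategy of the other. The cost is an arbitrary continuous convex-concave function on compact convex strategy sets of total dimension $n$, and one full-dimensional simplex of feasible strategy pairs is known. We design a randomized algorithm that moves the vertices of this simplex, at slightly different speeds, toward a weighted average of observed responses. It is shown that $O(n^{15}L^{10})$ responses suffice to reduce the expected duality gap to $\varepsilon$ times its largest value. Here $L=O(1+\ln(1/\varepsilon)+\vartheta/n)$, and $\vartheta$ is the logarithm of the ratio between the volumes of the feasible set and the initial simplex. Best responses alone therefore give a complexity polynomial in the dimension and in the number of accurate digits, without smoothness, strict convexity or a parametric model of the cost. With exact responses and restarts, the outputs converge almost surely to the set of Nash equilibria. The results extend to socially convex games among any number of networks.

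## I. Introduction

In a two-network zero-sum game, two teams of cooperating agents choose vectors $x$ and $y$. The first team minimizes a cost $F(x,y)$ and the second maximizes it. This model, introduced in [1], describes problems such as power allocation against a team of jammers. Its algorithms can be classified by what they need to know about $F$. The methods of [1], [2] use subgradients. Yue and Meng [3] considered unknown costs and replaced subgradients by measurements, through a two-variable version of the random oracle of [4]. For strictly convex-concave costs, they obtained almost sure convergence to a neighborhood of the equilibrium. As far as polynomial complexity is concerned, measurements are as useful as subgradients. Approximate subgradients can be computed from function values [5], and cutting-plane methods solve convex-concave games in a number of steps polynomial in the dimension and in $\ln(1/\varepsilon)$ [6].

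All these methods need numerical information about the cost. A network may be unable or unwilling to report such information, and then one can only observe the decision it takes against a given opposing strategy. This best-response model underlies fictitious play [7]. Hofbauer and Sorin [8] proved that the continuous-time best-response dynamics decreases the duality gap of a convex-concave game exponentially, but a continuous trajectory uses infinitely many responses. In discrete time, fictitious play can converge very slowly even in matrix games [9], [10]. Goldberg and Marmolejo-Cossío [11] studied the number of best-response queries directly. They obtained bounds polynomial in $\ln(1/\varepsilon)$ for bimatrix games in which one player has a constant number of actions. Alanqary et al. [12] used best responses to generate cutting planes for the unknown payoff parameters of finite and linearly parametrized games.

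These approaches do not apply to a general convex-concave cost. There is no finite vector of parameters to locate, and a best response gives no cutting plane in the strategy space either (Example 5.1). Moreover, when the cost is nonlinear, the responses to pure strategies do not determine the responses to mixed strategies (Example 5.2). This paper asks whether such games can nevertheless be solved to high accuracy with polynomially many responses.

The paper makes three contributions. First, we answer this question affirmatively for every continuous convex-concave game on compact convex sets, given one feasible simplex (Theorem 4.2). To the best of our knowledge, no bound polynomial in the dimension and in $\ln(1/\varepsilon)$ has been published for this oracle and this class of games. The algorithm is randomized and coordinated, queries only feasible pure strategies, and tolerates adversarial ties and small errors. Second, with exact responses we obtain almost sure convergence to the equilibrium set without strict convexity (Theorem 4.3), and we extend both results to socially convex games (Theorem 4.4). Third, we introduce two techniques. A linear *tilt* of the averaging weights stretches a simplex of strategies whenever it is forced to take a short step. A *multilayer* sampling measure keeps all errors proportional to the current smoothed gap, up to an exponentially small term.

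Several ingredients come from earlier work. The duality gap is the Lyapunov function of [8]. Growing an inscribed simplex goes back at least to [13], and balancing an objective against a volume resembles the potential method of [14]. The estimate of second differences on a random cube follows [5].

The rest of the paper is organized as follows. Section II gives the preliminaries and states the problem. Section III presents the algorithm, and Section IV establishes its convergence and complexity. Section V contains examples, and Section VI concludes the paper.

*Notations:* $e_i$ is the $i$-th unit vector and $\mathbf 1$ is the all-ones vector. The symbols $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$ denote the Euclidean, $\ell_1$, $\ell_\infty$ and Frobenius norms. For a scalar $s$ and a vector $t$, $(s;t)$ is the stacked column vector. We write $\mathrm{vol}$ for volume and $\mathbb E$ for expectation, and abbreviate "almost surely" by a.s. The constants in $O(\cdot)$ are absolute.

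## II. Preliminaries and Problem Statement

### A. Simplices

Let $d=n+1$, and let $\mathcal S\subset\mathbb R^n$ be a simplex with affinely independent vertices $p_1,\dots,p_d$ and center $c=\frac1d\sum_ip_i$. For $t\in\mathbb R^d$, define
$$P(t)=c+\sum_{i=1}^dt_i(p_i-c),\qquad \beta(t)=t+\frac{1-\mathbf 1^Tt}{d}\,\mathbf 1 .$$
The map $P$ is affine and is unchanged when a multiple of $\mathbf 1$ is added to $t$. Moreover, $P(e_i)=p_i$ and $P(t)=P(\beta(t))=\sum_i\beta_i(t)p_i$. Hence $P(t)\in\mathcal S$ if and only if $\beta(t)$ is a probability vector. The restriction of $P$ to $\mathcal H=\{t:\mathbf 1^Tt=0\}$ is a bijection onto $\mathbb R^n$.

### B. Zero-sum game, duality gap, and Nash equilibrium

Two networks have $m_1$ and $m_2$ agents, with local costs $f_{1i}$ and $f_{2j}$ satisfying $\sum_if_{1i}=\sum_jf_{2j}=F$. The first network chooses $x\in\mathcal X\subset\mathbb R^{n_1}$ to minimize $F$. The second chooses $y\in\mathcal Y\subset\mathbb R^{n_2}$ to maximize $F$. Let $\mathcal Z=\mathcal X\times\mathcal Y$ and $n=n_1+n_2\ge2$.

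**Assumption 2.1.** The sets $\mathcal X$ and $\mathcal Y$ are compact and convex, with nonempty interiors. The function $F$ is continuous on $\mathcal Z$, convex in $x$ and concave in $y$.

Sets without interior points can be treated in their affine hulls. For $z=(x,y)$ and $w=(x',y')$ in $\mathcal Z$, define
$$\Phi(z,w)=F(x,y')-F(x',y),\qquad V(z)=\max_{w\in\mathcal Z}\Phi(z,w),\qquad D=\max_{z\in\mathcal Z}V(z).$$
The only properties of the cost that we use are
$$\Phi\text{ is continuous, convex in }z\text{ and concave in }w,\text{ and }\Phi(z,z)=0. \tag{1}$$
They imply that the duality gap $V$ is continuous, convex and nonnegative. Its zero set $\mathcal Z^*$ is the set of Nash equilibria.

### C. Problem statement

A *query* is a pair $z=(x,y)\in\mathcal Z$. The first network answers with a minimizer $x'$ of $F(\cdot,y)$ on $\mathcal X$, and the second with a maximizer $y'$ of $F(x,\cdot)$ on $\mathcal Y$. The *response* $b=(x',y')$ thus satisfies $\Phi(z,b)=V(z)$. For an inexact response $b\in\mathcal Z$, the difference $V(z)-\Phi(z,b)$ is the sum of the optimization errors of the two networks.

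The procedure by which a network reaches its decision is treated as a black box. The algorithm observes no cost value and no subgradient, and it does not know $D$. Its only knowledge of the constraints is the following.

**Assumption 2.2.** A full-dimensional simplex $\mathcal S_0\subseteq\mathcal Z$ is known, together with an upper bound on $\vartheta=\ln(\mathrm{vol}\,\mathcal Z/\mathrm{vol}\,\mathcal S_0)$.

For example, suppose that $\mathcal Z$ contains a known ball of radius $r_0$ and lies in a ball of radius $r_1$. The smaller ball contains a simplex of volume $r_0^n/n!$, so one can take $\vartheta\le n\ln(2nr_1/r_0)$.

Our objective is to find $z$ with $V(z)\le\varepsilon D$ using a number of queries polynomial in $n$, $\vartheta$ and $\ln(1/\varepsilon)$.

## III. Stochastic best-response algorithm

The algorithm has one input, an integer $L\ge1$. Its other parameters are
$$a=\frac1{L+1},\qquad \sigma=\frac a{8d},\qquad \rho=\frac\sigma{16},\qquad \alpha=\frac{\sigma^3}{2^{15}d^3},$$
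$$N=\frac{2^{30}d^2}{\sigma^4},\qquad \gamma=\frac{\rho\alpha}{6d}=\frac{\sigma\alpha}{96d},\qquad K=\Big\lceil\frac{4L}{3\gamma}\Big\rceil. \tag{2}$$
The analysis also uses $\eta=2\sqrt d\,\alpha$. Note that $N$ is an integer, $\rho\le1/768$, $\eta\le\sigma$ and $8\sqrt d\,\alpha\le1/2$.

**Assumption 3.1.** Every query $z$ receives a response $b\in\mathcal Z$ with
$$V(z)-\Phi(z,b)\le\frac\gamma{64}\big(V(z)+2^{-L}D\big).$$
Subject to this inequality, the responses may depend in any measurable way on the past and on all queries of the current iteration.

Exact responses satisfy this assumption under any tie-breaking rule. So do responses with relative error at most $\gamma/64$, where $1/\gamma=O(n^8L^4)$.

### A. Multilayer smoothing of the duality gap

For $1\le j\le L$ and $1\le i\le d$, define the cubes
$$\mathcal C_{ji}(\delta)=\{t\in\mathbb R^d:\|t-ja\,e_i\|_\infty\le\delta\}.$$
Let $\nu_{ji}$ be the uniform probability measure on $\mathcal C_{ji}(\sigma)$. Given a simplex $\mathcal S\subseteq\mathcal Z$, set $v(t)=V(P(t))$ and
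$$\nu=\sum_{j=1}^L\sum_{i=1}^d\frac{2^{-j}}d\,\nu_{ji},\qquad h=\int v\,d\nu,\qquad \bar h=h+2^{-L}D. \tag{3}$$
Thus $h$ is a weighted sum of averages of the gap near the vertices of $L$ nested copies of $\mathcal S$.

The layers are needed because a convex function can be exponentially larger at the edge of a sampling region than in its bulk. In (3), the largest value on each layer is controlled by the vertex values on the next layer, whose weight is only two times smaller. Beyond the last layer, the bound $V\le D$ suffices.

To approximate $\nu$, draw $N$ independent points from each $\nu_{ji}$. Denote all these points by $t_s$, and give a point of layer $j$ the weight $\omega_s=2^{-j}/(dN)$. Let $\hat\nu$ be the measure with mass $\omega_s$ at $t_s$.

The convex function $v$ has a gradient $g(t)$ almost everywhere on its domain. For the analysis only, define
$$r(t)=\sum_{l=1}^d\big[v(t+\eta e_l)+v(t-\eta e_l)-2v(t)\big],$$
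$$M(t)=\big(1;\beta(t)\big)\big(v(t)-g(t)^T\beta(t);\,g(t)\big)^T,\qquad \chi=\Big\|\int M\,d(\hat\nu-\nu)\Big\|_F .$$
The following lemma, proved in Appendix A, collects the properties of this smoothing.

**Lemma 3.1.** Suppose that Assumption 2.1 holds and $\mathcal S\subseteq\mathcal Z$. Then:

(i) $P(t)\in\mathcal S$ for every $t\in\mathcal C_{ji}(4\sigma)$, and $V(c)\le2h$;

(ii) $\int\|g\|_1\,d\nu\le2\bar h/\sigma$;

(iii) $r\ge0$ and $\int r\,d\nu\le3\gamma\bar h/128$, and for $\nu$-almost every $t$,
$$v(t+\Delta)\le v(t)+g(t)^T\Delta+r(t)\quad\text{for all }\|\Delta\|_1\le\eta;$$

(iv) $\alpha\,\mathbb E\chi\le3\gamma\bar h/128$.

### B. The proposed algorithm

Starting from $\mathcal S_0$, perform the following steps for $k=0,\dots,K-1$. The vertices $p_i$ and the map $P$ refer to the current simplex $\mathcal S_k$.

*Step 1 (queries).* Draw fresh points $t_s$ as above and query every $P(t_s)$. Write the response as $b_s=P(\theta_s)$, with $\theta_s\in\mathcal H$.

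*Step 2 (tilt).* Find $u\in\mathcal H$ with $\|u\|\le1$ such that
$$\lambda(t)=1+\rho\,u^Tt,\qquad \theta=\frac{\sum_s\omega_s\lambda(t_s)\theta_s}{\sum_s\omega_s\lambda(t_s)} \tag{4}$$
satisfy
$$u^T\theta\ge\|\theta\|-10. \tag{5}$$

*Step 3 (update).* Set $\bar b=P(\theta)$, $\lambda_i=\lambda(e_i)$ and $\tau_k=\alpha/(1+\|\theta\|)$. The vertices of $\mathcal S_{k+1}$ are
$$p_i^+=p_i+\tau_k\lambda_i(\bar b-p_i),\qquad i=1,\dots,d. \tag{6}$$

The output is the center $c_K$ of $\mathcal S_K$.

Since $u\in\mathcal H$, we have $u^Tt=u^T\beta(t)$. Consequently,
$$\lambda(t)=\sum_i\beta_i(t)\lambda_i\in[1-\rho,1+\rho]\quad\text{whenever }P(t)\in\mathcal S_k. \tag{7}$$
Thus $\bar b$ is a convex combination of the responses, and the new vertices lie in $\mathcal Z$. Theorem 4.1 below shows that they remain affinely independent.

The update (6) resembles fictitious play with $d$ beliefs. Condition (5) requires the tilt to point approximately toward the target that it produces. The leading vertices then move faster than the trailing ones, and the simplex is stretched. The same function $\lambda$ sets both the speeds in (6) and the weights in (4), which is what allows the gap to be controlled.

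The next lemma, proved in Appendix B, shows that Step 2 can always be carried out.

**Lemma 3.2.** For any responses $b_s\in\mathcal Z$, a vector $u$ as in Step 2 can be found by solving $O(\ln d+\ln(\mathrm{vol}\,\mathcal Z/\mathrm{vol}\,\mathcal S_k))$ linear systems of order $n$ and one scalar quadratic equation.

**Remark 3.1.** Suppose that the directed communication graph of all $m_1+m_2$ agents is strongly connected. Any one agent can then store the simplex and perform the three steps. Relaying the batch of queries and the batch of responses takes fewer than $2(m_1+m_2)$ communication rounds per iteration, in addition to the rounds that the networks use to reach their decisions. Only strategies are relayed, and the graph need not be balanced.

## IV. Main results

We first show that the step sizes $\tau_k$ cannot remain small, whatever the responses are. We then show that the smoothed gap decreases at a rate proportional to the step size, up to a small error.

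### A. Growth of the accumulated step size

When the simplex is small or thin, $\|\theta\|$ can be exponentially large, and $\tau_k$ is then exponentially small. The following theorem shows that every such step increases the volume. Its proof is given in Appendix C.

**Theorem 4.1.** Suppose that Assumptions 2.1 and 2.2 hold. For arbitrary responses in $\mathcal Z$,
$$\mathrm{vol}\,\mathcal S_{k+1}\ge e^{3d(\gamma-\tau_k)}\,\mathrm{vol}\,\mathcal S_k . \tag{8}$$
Consequently, for every $k\le K$,
$$\sum_{l<k}\tau_l\ge\gamma k-\frac\vartheta{3d}. \tag{9}$$

### B. Convergence to the Nash equilibrium

Let $h_k$ and $\bar h_k$ be the quantities (3) for $\mathcal S_k$. Let $\mathcal F_k$ be the $\sigma$-field generated by the history before iteration $k$. The following lemma is proved in Appendix D.

**Lemma 4.1.** Suppose that Assumptions 2.1, 2.2 and 3.1 hold. There are random variables $R_k\ge0$ such that, a.s.,
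$$h_{k+1}\le\Big(1-\frac{\tau_k}2\Big)h_k+\frac{\tau_k}4\,2^{-L}D+R_k,\qquad \mathbb E[R_k\mid\mathcal F_k]\le\frac\gamma8\,\bar h_k . \tag{10}$$

We can now establish the main result.

**Theorem 4.2.** Suppose that Assumptions 2.1, 2.2 and 3.1 hold, and let $L\ge\max\{1,\vartheta/d\}$. Then
$$\mathbb E\,V(c_K)\le10\,D\,e^{-L/6}.$$
The algorithm makes $O(n^{15}L^{10})$ queries in $O(n^8L^5)$ batches. It uses $O(n^{17}L^{10})$ operations of real arithmetic, including square roots and uniform random draws. In particular, for $\varepsilon,q\in(0,1)$, the choice
$$L=\Big\lceil\max\Big\{\frac\vartheta d,\ 6\ln\frac{10}{\varepsilon q}\Big\}\Big\rceil$$
gives $V(c_K)\le\varepsilon D$ with probability at least $1-q$.

**Proof:** Let $\psi_k=\max\{h_k-2^{-L}D,\,0\}$. Subtracting $2^{-L}D$ from both sides of the first inequality in (10) gives
$$\psi_{k+1}\le(1-\tau_k/2)\psi_k+R_k .$$
Moreover, $\bar h_k\le\psi_k+2^{1-L}D$. Define the $\mathcal F_k$-measurable variables
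$$T_k=\min\Big\{L,\sum_{l<k}\tau_l\Big\},\qquad W_k=e^{T_k/2}\psi_k+2D .$$
We have $T_{k+1}\le T_k+\tau_k$, $e^{\tau_k/2}(1-\tau_k/2)\le1$ and $e^{\tau_k/2}\le2$. Therefore $W_{k+1}\le W_k+2e^{T_k/2}R_k$. Since $e^{T_k/2}\le2^L$, it follows from (10) that
$$\mathbb E[W_{k+1}\mid\mathcal F_k]\le W_k+\frac\gamma4\,e^{T_k/2}\big(\psi_k+2^{1-L}D\big)\le\Big(1+\frac\gamma4\Big)W_k .$$
Using $W_0\le3D$ and $\gamma K\le4L/3+\gamma$, we obtain
$$\mathbb EW_K\le3De^{\gamma K/4}\le4De^{L/3}.$$

On the other hand, (9) gives $\sum_{l<K}\tau_l\ge4L/3-L/3=L$ on every sample path, so $T_K=L$. Hence $\mathbb E\psi_K\le e^{-L/2}\,\mathbb EW_K\le4De^{-L/6}$. By Lemma 3.1 (i),
$$\mathbb EV(c_K)\le2\,\mathbb Eh_K\le8De^{-L/6}+2^{1-L}D\le10De^{-L/6}.$$
The bound in probability follows from Markov's inequality.

It remains to count the work. By (2), $1/\sigma=O(dL)$, $N=O(d^6L^4)$ and $K=O(d^8L^5)$. Each iteration makes $dLN=O(d^7L^5)$ queries, all chosen before any of them is answered. Computing the points $P(t_s)$, the coordinates $\theta_s$ and the coefficients of the linear systems costs $O(d^2)$ operations per query. By (8) and $\tau_k\le\alpha$,
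$$\ln(\mathrm{vol}\,\mathcal Z/\mathrm{vol}\,\mathcal S_k)\le\vartheta+3d\alpha K=O(d^3L^2).$$
The linear systems of Lemma 3.2 therefore cost $O(d^6L^2)$ operations per iteration, which is of lower order. ∎

**Theorem 4.3.** Suppose that Assumptions 2.1 and 2.2 hold and that the responses are exact. Run the algorithm from $\mathcal S_0$ for $L=L_0,L_0+1,\dots$, where $L_0\ge\max\{1,\vartheta/d\}$, and let $z_L$ be the output of run $L$. Then, a.s.,
$$e^{L/7}V(z_L)\to0\quad\text{and}\quad\mathrm{dist}(z_L,\mathcal Z^*)\to0 .$$
The total number of queries through run $L$ is $O(n^{15}L^{11})$.

**Proof:** By Theorem 4.2 and monotone convergence,
$$\mathbb E\sum_Le^{L/7}V(z_L)\le10D\sum_Le^{-L/42}<\infty .$$
The series is therefore finite a.s., and its terms tend to zero. Since $\mathcal Z$ is compact and $V$ is continuous, every limit point of $\{z_L\}$ then belongs to $\mathcal Z^*$. The query bound follows by summing over the runs. ∎

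### C. Games among several networks

Consider $\ell\ge2$ networks. Network $\iota$ chooses $z_\iota$ in a compact convex set with nonempty interior, and minimizes a continuous cost $F_\iota(z_\iota,z_{-\iota})$. Let $\mathcal Z\subset\mathbb R^n$ be the product of these sets. The game is *socially convex* if:

- each $F_\iota$ is convex in $z_\iota$ and concave in $z_{-\iota}$;
- $\sum_\iota\mu_\iota F_\iota$ is convex for some weights $\mu_\iota>0$.

This is the class of [16], written in terms of costs. It includes zero-sum polymatrix games. A response to $z$ now consists of the best response of each network to $z_{-\iota}$.

**Theorem 4.4.** Theorems 4.2 and 4.3 remain valid when Assumption 2.1 is replaced by social convexity, and $V$ and $D$ are defined from
$$\Phi(z,w)=\sum_\iota\mu_\iota\big[F_\iota(z)-F_\iota(w_\iota,z_{-\iota})\big].$$
The algorithm does not need to know the weights $\mu_\iota$.

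**Proof:** This function satisfies (1). The maximizers of $\Phi(z,\cdot)$ are exactly the profiles of best responses, and $V(z)=0$ exactly at the Nash equilibria. All the proofs use only these facts and the compactness and convexity of $\mathcal Z$. ∎

**Remark 4.1.** Suppose that each network evaluates its cost through an unknown strictly increasing transformation, which may depend on the strategies of its opponents. The resulting game may be neither convex nor zero-sum, but its exact responses and Nash equilibria are unchanged. The results for exact responses therefore apply to it, with the gap measured in the original costs.

## V. Illustrative examples

The parameters (2) were chosen to keep the proofs short and are too conservative for simulation. Instead, we give two analytical examples that show how little a best response reveals.

**Example 5.1 (a response gives no cutting plane).** Let $n_1,n_2\ge2$, and suppose that the query $(x_0,y_0)$ receives the response $(x',y')$, with $x'\ne x_0$ and $y'\ne y_0$. Take any $(x^*,y^*)\in\mathcal Z$ such that $x^*$ is off the line through $x_0,x'$ and $y^*$ is off the line through $y_0,y'$. Translate this pair to the origin.

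The vectors $x_0,x'$ are then linearly independent, and so are $y_0,y'$. Hence there are positive definite matrices $Q_1,Q_2$ with $x_0^TQ_1x'=y_0^TQ_2y'=0$. Set
$$B=\frac{x_0(Q_2y')^T}{\|x_0\|^2}-\frac{Q_1x'y_0^T}{\|y_0\|^2},\qquad F(x,y)=\tfrac12x^TQ_1x+x^TBy-\tfrac12y^TQ_2y .$$
We have $Q_1x'+By_0=0$ and $B^Tx_0-Q_2y'=0$. This game therefore produces the observed response, and its unique equilibrium is $(x^*,y^*)$. One response thus excludes at most a set of volume zero as the location of the equilibrium.

**Example 5.2 (pure queries do not simulate mixed queries).** Let $\mathcal X=[0,1]$, $\mathcal Y=[-1,1]$ and $F(x,y)=x\min\{y,\mu y\}$, with $\mu\ge1$. This function is convex-concave, and its best responses to pure strategies do not depend on $\mu$.

Now let $y=1$ with probability $2/3$ and $y=-1$ otherwise. The expected cost is $x(2-\mu)/3$, so the best response is $x=0$ if $\mu<2$ and $x=1$ if $\mu>2$. No number of pure queries determines it.

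## VI. Conclusion

This paper has shown that best responses to pure strategies suffice to solve continuous convex-concave games on compact convex sets to high accuracy. Given one feasible simplex, the proposed randomized algorithm uses a number of responses and arithmetic operations polynomial in $n$, $\vartheta$ and $\ln(1/\varepsilon)$, and it observes no cost value. The degree of the polynomial is large and is not claimed to be optimal. Reducing it, and obtaining a bound linear in $\ln(1/\varepsilon)$, are left for future work.

## Appendix A

We prove Lemma 3.1.

(i) For $1\le j\le L+1$, let
$$q_{ji}=P(ja\,e_i)=c+ja(p_i-c)\in\mathcal S,\qquad A_j=\frac1d\sum_iV(q_{ji}).$$
Since $c$ is the average of $q_{j1},\dots,q_{jd}$, we have $V(c)\le A_j$. Jensen's inequality gives $V(q_{ji})\le\int v\,d\nu_{ji}$ for $j\le L$, once we know that $P$ maps the cubes into $\mathcal S$.

To check this, let $t\in\mathcal C_{ji}(4\sigma)$. Adding $4\sigma\mathbf 1$ does not change $P(t)$, so $P(t)=P(ja\,e_i+\xi)$ for some $\xi\in[0,a/d]^d$. It follows that
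$$P(t)=\frac j{j+1}\,q_{j+1,i}+\sum_l\frac{\xi_l}{(j+1)a}\,q_{j+1,l}+\frac{1-\mathbf 1^T\xi/a}{j+1}\,c. \tag{11}$$
This is a convex combination, so $P(t)\in\mathcal S$. Therefore $\sum_{j\le L}2^{-j}A_j\le h$, and in particular $V(c)\le A_1\le2h$.

The representation (11) also gives
$$0\le v(t)\le V(q_{j+1,i})+\frac{2A_{j+1}}{j+1}\le U_{ji}\quad\text{on }\mathcal C_{ji}(4\sigma),$$
where $U_{ji}=V(q_{j+1,i})+A_{j+1}$. Since $A_{L+1}\le D$,
$$\sum_{j,i}\frac{2^{-j}}d\,U_{ji}=2\sum_{j=1}^L2^{-j}A_{j+1}\le4h+2^{1-L}D\le4\bar h. \tag{12}$$

(ii) Let $g$ be any subgradient of $v$ at a point $t\in\mathcal C_{ji}(2\sigma)$. Then
$$2\sigma\|g\|_1\le v(t+2\sigma\,\mathrm{sign}\,g)-v(t)\le U_{ji}.$$
Thus $\|g\|_1\le G_{ji}$ on $\mathcal C_{ji}(2\sigma)$, where $G_{ji}=U_{ji}/(2\sigma)$. The claim follows from (12).

(iii) Convexity gives $r\ge0$. Let $t\in\mathcal C_{ji}(\sigma)$ be a point of differentiability. The function
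$$\Delta\mapsto v(t+\Delta)-v(t)-g(t)^T\Delta$$
is convex and nonnegative on the ball $\|\Delta\|_1\le\eta$. Its maximum is attained at one of the vertices $\pm\eta e_l$, and the sum of its values at all these vertices is $r(t)$. This proves the pointwise inequality.

Next, fix all coordinates of $t$ except the $l$-th. Let $\varphi(\xi)$ be the value of $v$ when this coordinate is at offset $\xi$ from the center of the cube, and put $\Gamma(\xi)=\varphi(\xi)-\varphi(\xi-\eta)$. By (ii), $|\Gamma|\le\eta G_{ji}$ on $[-\sigma,\sigma+\eta]$. Hence
$$\frac1{2\sigma}\int_{-\sigma}^{\sigma}\big[\Gamma(\xi+\eta)-\Gamma(\xi)\big]d\xi=\frac1{2\sigma}\Big(\int_\sigma^{\sigma+\eta}\Gamma\,d\xi-\int_{-\sigma}^{-\sigma+\eta}\Gamma\,d\xi\Big)\le\frac{\eta^2U_{ji}}{2\sigma^2}.$$
Summing over $l$ and using (12) and (2), we obtain
$$\int r\,d\nu\le\frac{2d\eta^2}{\sigma^2}\,\bar h=\frac{8d^2\alpha^2}{\sigma^2}\,\bar h=\frac{\sigma\alpha}{2^{12}d}\,\bar h=\frac{3\gamma}{128}\,\bar h .$$

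(iv) On $\mathcal C_{ji}(\sigma)$, $\beta$ is a probability vector, $\|g\|\le G_{ji}$, and $|v-g^T\beta|\le U_{ji}+G_{ji}\le2G_{ji}$. Therefore
$$\|M\|_F\le\sqrt{10}\,G_{ji}\le2U_{ji}/\sigma .$$
By the variance bound for independent samples, the average of $M$ over the $N$ points in this cube has expected Frobenius distance at most $2U_{ji}/(\sigma\sqrt N)$ from $\int M\,d\nu_{ji}$. The triangle inequality and (12) now give
$$\alpha\,\mathbb E\chi\le\frac{8\alpha}{\sigma\sqrt N}\,\bar h=\frac{\sigma\alpha}{2^{12}d}\,\bar h=\frac{3\gamma}{128}\,\bar h .\qquad∎$$

## Appendix B

We prove Lemma 3.2 by a scalar search similar to that used for trust-region steps [15].

The numerator in (4) equals $f+Ju$, where
$$f=\sum_s\omega_s\theta_s,\qquad Ju=\rho\sum_s\omega_s\big(u^T\beta(t_s)\big)\theta_s .$$
Here $f\in\mathcal H$, and $J$ is a linear map on $\mathcal H$. By (7), the denominator in (4) is at least $(1-\rho)/2\ge0.4$ whenever $\|u\|\le1$. It therefore suffices to find $u\in\mathcal H$ with $\|u\|\le1$ and
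$$u^T(f+Ju)\ge\|f+Ju\|-4. \tag{13}$$

Call an integer $\kappa\ge0$ *good* if $\kappa I-J$ is invertible on $\mathcal H$ and $\|(\kappa I-J)^{-1}f\|\le1$. If $0$ is good, then $u=-J^{-1}f$ satisfies (13). Suppose from now on that $0$ is not good.

Both $\|f\|$ and the operator norm of $J$ are at most $\max_s\|\theta_s\|$. Hence every integer $\kappa>2\max_s\|\theta_s\|$ is good. To bound this threshold, note that $|\beta_i(\theta_s)|\,\mathrm{vol}\,\mathcal S_k$ is the volume of the simplex obtained by replacing $p_i$ with $b_s$. That simplex lies in $\mathcal Z$, so
$$\|\theta_s\|\le\|\beta(\theta_s)\|\le\sqrt d\;\mathrm{vol}\,\mathcal Z/\mathrm{vol}\,\mathcal S_k .$$
Find a good integer by doubling. Then bisect, always keeping an upper endpoint that is good and a lower endpoint that is not. Within the stated number of linear systems, this gives a good $\kappa\ge1$ such that $\kappa-1$ is not good. Put $u_0=(\kappa I-J)^{-1}f$, so that $f+Ju_0=\kappa u_0$ and $\|u_0\|\le1$.

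*Case 1: $(\kappa-1)I-J$ is singular.* Take a unit vector $u_1$ in its kernel, and choose $\xi\in[0,2]$ such that $u=u_0+\xi u_1$ has norm one.

*Case 2: $(\kappa-1)I-J$ is invertible.* The vector $u_1=((\kappa-1)I-J)^{-1}f$ has norm greater than one. Choose $\xi\in[0,1]$ such that $u=(1-\xi)u_0+\xi u_1$ has norm one.

In both cases, $\xi$ solves a quadratic equation, $\|\xi u_1\|\le2$, and $f+Ju=\kappa u-\xi u_1$. Thus $u^T(f+Ju)\ge\kappa-2$ and $\|f+Ju\|\le\kappa+2$, which proves (13). ∎

## Appendix C

We prove Theorem 4.1. Write $\tau=\tau_k$ and $\pi=\beta(\theta)=\theta+\mathbf 1/d$. The barycentric coordinates of $p_i^+$ with respect to $\mathcal S_k$ are $(1-\tau\lambda_i)e_i+\tau\lambda_i\pi$. These vectors are the rows of a rank-one perturbation of a diagonal matrix. The matrix determinant lemma gives
$$\frac{\mathrm{vol}\,\mathcal S_{k+1}}{\mathrm{vol}\,\mathcal S_k}=\prod_i(1-\tau\lambda_i)\cdot\Big|1+\sum_i\frac{\tau\lambda_i\pi_i}{1-\tau\lambda_i}\Big| .$$
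Since $\tau\lambda_i\le2\tau\le1/2$, the product is at least $e^{-3d\tau}$.

By (5),
$$\sum_i\lambda_i\pi_i=1+\rho\,u^T\theta\ge1-10\rho+\rho\|\theta\| .$$
Also, $\tau\|\pi\|_1\le\tau(\sqrt d\,\|\theta\|+1)\le\sqrt d\,\alpha$. Therefore
$$\begin{aligned}\sum_i\frac{\tau\lambda_i\pi_i}{1-\tau\lambda_i}&=\tau\sum_i\lambda_i\pi_i+\sum_i\frac{\tau^2\lambda_i^2\pi_i}{1-\tau\lambda_i}\\&\ge\tau\big(1-10\rho+\rho\|\theta\|-8\sqrt d\,\alpha\big)\\&\ge\tau\rho\,(1+\|\theta\|)=\rho\alpha .\end{aligned}$$
Since $1+\rho\alpha\ge e^{\rho\alpha/2}=e^{3d\gamma}$, inequality (8) follows. Multiplying (8) over the first $k$ iterations and using $\mathcal S_k\subseteq\mathcal Z$ gives $3d\big(\gamma k-\sum_{l<k}\tau_l\big)\le\vartheta$, which is (9). ∎

## Appendix D

We prove Lemma 4.1. Condition on $\mathcal F_k$ and omit the index $k$. Almost surely, $v$ is differentiable at all the sample points. For $t$ in the support of $\nu$, define
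$$\Delta(t)=\tau\sum_i\lambda_i\beta_i(t)(\theta-e_i),\qquad \Delta^\circ(t)=\tau\lambda(t)\big(\theta-\beta(t)\big).$$
Both vectors have $\ell_1$ norm at most $2\tau(\sqrt d\,\|\theta\|+1)\le\eta$. The first is the displacement caused by (6), in the sense that $\sum_i\beta_i(t)p_i^+=P(t+\Delta(t))$. The second corresponds to a move straight toward $\bar b$. By (7),
$$\Delta(t)-\Delta^\circ(t)=\tau\sum_i\beta_i(t)\big(\lambda(t)-\lambda_i\big)e_i,$$
so $\|\Delta(t)-\Delta^\circ(t)\|_\infty\le2\rho\tau$.

*Step 1: the change of $h$.* Define
$$\Psi(t)=g(t)^T\Delta^\circ(t)+\tau\lambda(t)v(t).$$
By Lemma 3.1 (ii) and $\rho=\sigma/16$, we have $\int g^T(\Delta-\Delta^\circ)\,d\nu\le\tau\bar h/4$. Lemma 3.1 (iii) and (7) then give
$$\begin{aligned}h_{k+1}=\int v(t+\Delta(t))\,d\nu&\le h+\int g^T\Delta^\circ\,d\nu+\frac\tau4\bar h+\int r\,d\nu\\&\le h-(1-\rho)\tau h+\frac\tau4\bar h+\int\Psi\,d\nu+\int r\,d\nu .\end{aligned}\tag{14}$$

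*Step 2: the information in the responses.* Fix a sample $t=t_s$, and write $\lambda=\lambda(t)$. Since $P$ is affine, $P(\beta(t))=P(t)$ and $P(\theta)=\bar b$, we have
$$(1+\tau\lambda)P(t)=P\big(t-\Delta^\circ(t)\big)+\tau\lambda\,\bar b .$$
The point $P(t-\Delta^\circ(t))$ lies in $\mathcal Z$ by Lemma 3.1 (i). The convexity of $\Phi(\cdot,b_s)$, the bound $\Phi(\cdot,b_s)\le V$ and Lemma 3.1 (iii) imply
$$\begin{aligned}(1+\tau\lambda)\,\Phi(P(t),b_s)&\le v\big(t-\Delta^\circ(t)\big)+\tau\lambda\,\Phi(\bar b,b_s)\\&\le v(t)-g(t)^T\Delta^\circ(t)+r(t)+\tau\lambda\,\Phi(\bar b,b_s).\end{aligned}$$
Apply Assumption 3.1 to the left-hand side and use $1+\tau\lambda\le2$. This yields
$$\Psi(t_s)\le r(t_s)+\frac\gamma{32}\big(v(t_s)+2^{-L}D\big)+\tau\lambda(t_s)\,\Phi(\bar b,b_s).$$
By (4), $\bar b$ is the average of the responses $b_s$ with weights proportional to $\omega_s\lambda(t_s)$. The concavity in (1) therefore gives
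$$\sum_s\omega_s\lambda(t_s)\,\Phi(\bar b,b_s)\le\Big(\sum_s\omega_s\lambda(t_s)\Big)\Phi(\bar b,\bar b)=0 .$$
Consequently,
$$\int\Psi\,d\hat\nu\le\int r\,d\hat\nu+\frac\gamma{32}\int\big(v+2^{-L}D\big)\,d\hat\nu . \tag{15}$$

*Step 3: from the sample to $\nu$.* The variables $u$, $\theta$ and $\tau$ depend on the sample. However, they enter $\Psi$ only through the factorization
$$\Psi(t)=\tau\,(1;\rho u)^TM(t)\,(1;\theta).$$
Hence, on every sample path,
$$\int\Psi\,d(\nu-\hat\nu)\le2\tau(1+\|\theta\|)\chi=2\alpha\chi . \tag{16}$$

Combining (14)–(16) and using $1-\rho-1/4\ge1/2$, we obtain the first inequality in (10) with
$$R_k=\int r\,d\nu+\int r\,d\hat\nu+2\alpha\chi+\frac\gamma{32}\int\big(v+2^{-L}D\big)\,d\hat\nu .$$
This variable is nonnegative and depends only on $\mathcal S_k$ and the fresh sample, not on the current responses. The conditional mean of $\hat\nu$ is $\nu$, whose total mass is at most one. Lemma 3.1 (iii) and (iv) thus give
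$$\mathbb E[R_k\mid\mathcal F_k]\le\Big(\frac3{128}+\frac3{128}+\frac6{128}+\frac4{128}\Big)\gamma\bar h=\frac\gamma8\,\bar h .\qquad∎$$
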